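\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Err}{\mathrm{Err}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{Arsi}{Assumption 1(a)}
\newtheorem*{Aqg}{Assumption 1(b)}
\newtheorem*{Ahess}{Assumption 2}
\newtheorem*{Agrad}{Assumption 3}

\title{Capped Spectral Regularization Allows Learning over Combinatorial Spaces at the Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear models of pseudo-Boolean functions can be trained with an $L_1$ penalty on their Walsh--Hadamard spectrum. Aghazadeh, Rajaraman, Tu and Ramchandran stated that, under a restricted secant condition, every stationary point of this loss recovers the parameters of a $k$-sparse function on $\{\pm1\}^d$ to accuracy $\sqrt{kd/n}$ once $n\gtrsim d^3+kd$. We show that this statement is false, and that the correct threshold for the $L_1$ penalty is $d2^d$. We then cap the slope of the penalty and prove a stronger guarantee under the same assumptions: every stationary point attains the minimax rate $\sqrt{k\log(e2^d/k)/n}$ once $n\gtrsim k\log(e2^d/k)$. For $k\le 2^{d/4}$ and sufficiently strong noise, no regularizer acting on the learned function improves this threshold by more than an absolute constant. Subgradient descent reaches the same accuracy from any initialization. We also give versions under quadratic growth and for models with more parameters than samples.
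\end{abstract}

\section{Introduction}

Many quantities measured in the sciences, such as the activity of a protein as a function of $d$ possible mutations, are pseudo-Boolean functions $f:\{\pm1\}^d\to\R$. Measurements are costly, but the Walsh--Hadamard transform (WHT) of $f$ is often concentrated on a small number $k$ of its $2^d$ coefficients. Spectral regularization exploits this by penalizing the $L_1$ norm of the WHT of a nonlinear model during training \cite{epistatic,gorji}. The resulting loss is not convex, so a useful guarantee has to cover all of its stationary points.

Aghazadeh, Rajaraman, Tu and Ramchandran \cite{ARTR} proposed such a guarantee. They assume that the model is smooth in its parameters and that its noiseless empirical error satisfies a restricted secant inequality (RSI). Their main theorem says that all stationary points lie within $O(\sqrt{kd/n})$ of the true parameter when the number of samples $n$ is at least of order $d^3+kd$. This threshold is larger than the complexity $k\log(e2^d/k)$ of the class of sparse functions, which leads to our question: \textbf{How many samples are needed before a regularizer can make every stationary point accurate?}

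{\bf Contributions}. We first show that the theorem of \cite{ARTR} does not hold as stated. Under its assumptions, the $L_1$ penalty can create local minima exponentially far from the truth, and its actual threshold is $d2^d$ (Theorem~\ref{thm:l1}). Any improvement must therefore change the regularizer. Our main result (Theorem~\ref{thm:main}) keeps the assumptions and the squared loss, and uses a \emph{capped} spectral regularizer. It improves on both the threshold and the rate stated in \cite{ARTR}. The table shows the dependence on $d$, $k$ and $n$.

\begin{center}
\begin{tabular}{lll}
\toprule
Regularizer & Sample threshold & Error of stationary points\\
\midrule
$L_1$, as stated in \cite{ARTR} & $d^3+kd$ & $\sqrt{kd/n}$\\
$L_1$, corrected (Theorem~\ref{thm:l1}) & $\Theta(d2^d)$ & $\sqrt{kd/n}$\\
Capped (Theorem~\ref{thm:main}) & $k\log(e2^d/k)$ & $\sqrt{k\log(e2^d/k)/n}$\\
\bottomrule
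\end{tabular}
\end{center}

The cap is centered at a rough estimate of the noiseless labels, which we call a pilot. The pilot needs only constant accuracy, and its error does not enter the bound. The labels themselves serve when the noise is small. LASSO serves from order $kd$ samples when the target has bounded norm, whatever the inputs. Best subset selection, which is more expensive, serves in all cases.

Theorem~\ref{thm:lb} shows that for $k\le2^{d/4}$ and large noise our threshold is optimal among all regularizers that act on the learned function, including its dependence on noise and curvature. It also shows that at large noise such a regularizer must use the labels. Finally, we prove convergence of subgradient descent, and we extend the guarantee to quadratic growth and to models with more parameters than samples.

\section{Learning Pseudo-Boolean Functions}

{\bf Problem statement}. Let $\X=\{\pm1\}^d$ and $N=2^d$, and let $\mathcal F=\{f_\theta:\theta\in\R^m\}$ be a class of real functions on $\X$. We observe
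\[
y^i=f^*(x^i)+Z^i,\qquad i=1,\dots,n,
\]
where $f^*=f_{\theta^*}$ and the $Z^i$ are independent $\mathcal N(0,\sigma^2)$ variables. We wish to estimate $\theta^*$. Except in Theorem~\ref{thm:pop}, the inputs $x^i$ are fixed and arbitrary. Random inputs are covered by conditioning: if the assumptions hold with probability $1-\delta$ over the inputs, as in \cite{ARTR}, our failure probabilities increase by $\delta$.

{\it Notation}. Write $f=\sum_{S\subseteq[d]}\alpha_S(f)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Throughout, $f^*$ is $k$-sparse, meaning that $\alpha(f^*)$ has at most $k$ nonzero entries, with $1\le k\le N$. For a probability measure $Q$ on $\X$, let $\ip{\cdot}{\cdot}_Q$ and $\|\cdot\|_Q$ be the inner product and norm of $L_2(Q)$. The subscript $U$ denotes the uniform measure, so $\|f\|_U=\|\alpha(f)\|_2$. We put
\[
\ip uv_n=\frac1n\sum_{i}u(x^i)v(x^i),\qquad \|u\|_n^2=\ip uu_n,\qquad \|u\|_{n,1}=\frac1n\sum_i|u(x^i)|,
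\]
and use the same notation for vectors in $\R^n$. The mean squared error is $\Ln(f)=\|f-y\|_n^2$. For a linear functional $\nu$ on $\R^{\X}$, let $\|\nu\|_*=\max\{\nu(v):\|v\|_\infty\le1\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants in all formal statements and proofs.

{\it Stationary points}. Given a finite convex function $R$ on $\R^{\X}$, the training loss is
\begin{equation}\label{eq:obj}
J(\theta)=\Ln(f_\theta)+R(f_\theta).\tag{OBJ}
\end{equation}
Its subgradients at $\theta$ are the vectors $\nabla_\theta\Ln(f_\theta)+(Df_\theta)^T\zeta$, where $\zeta\in\partial R(f_\theta)$ and $Df_\theta$ is the Jacobian. A point is stationary if $0$ is a subgradient there. Every local minimum is stationary.

{\bf Spectral regularization}. The regularizer of \cite{ARTR} is $\lambda\|\alpha(f)\|_1=\lambda N^{-1/2}\|\mathbf Hf(\X)\|_1$, where $\mathbf H$ is the orthonormal Hadamard matrix. Their $\lambda$ is a large constant times $\sigma\sqrt{(d+\log(1/\delta))/n}$. In particular, it is at least
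\[
\lambda_0=2\sigma\sqrt{2\log(2N/\delta)/n}.
\]

{\bf Capped spectral regularization}. We start from the sorted $L_1$ norm \cite{slope,BLT} of the spectrum,
\[
\Omega(f)=\sum_{j=1}^N\lambda_j|\alpha(f)|_{(j)},\qquad \lambda_j=4\sigma\sqrt{\frac{\log(3N/j)}n},
\]
where $|\alpha|_{(1)}\ge|\alpha|_{(2)}\ge\cdots$ are the absolute values of the entries of $\alpha$.

\begin{definition}[Capped spectral regularizer]\label{def:cap}
For a pilot $g\in\R^n$ and a cap $\tau>0$, let
\begin{equation}\label{eq:cap}
R_{g,\tau}(f)=\inf_{v\in\R^{\X}}\Big\{\Omega(f-v)+2\ip{y-g}v_n+\tau\|v\|_\infty\Big\}.
\end{equation}
\end{definition}

For $g=y$ the middle term vanishes. The regularizer then lets the model discard a uniformly small perturbation $v$ before its spectrum is charged. For $\tau=\infty$ we recover $\Omega$.

The function $R_{g,\tau}$ is convex, and it is the value of a linear program of size polynomial in $N$. It is either finite everywhere or identically $-\infty$. In the second case, which does not occur on the events considered below, we replace it by $\Omega$.

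\section{Theoretical Analysis}

To see what the cap is for, differentiate $J$ in the direction $h=\theta-\theta^*$. For a linear model, $(Df_\theta)h=f_\theta-f^*$, and the usual LASSO argument applies. For a smooth nonlinear model there is a remainder whose supremum norm is of order $\|h\|_2^2$. The regularizer multiplies this remainder by its own Lipschitz constant with respect to $\|\cdot\|_\infty$, and the noise multiplies it by about $\sigma$.

For the $L_1$ penalty, the proof in \cite{ARTR} bounds this Lipschitz constant by $(2d+1)\lambda$. It relies on a lemma asserting that $\|\mathbf Hv\|_1\le(2d+1)2^{d/2}$ whenever $\|v\|_\infty\le1$. That lemma is incorrect. For even $d$, a bent function \cite{rothaus} has values $\pm1$ and $\|\mathbf Hv\|_1=2^d$, so the Lipschitz constant is $\lambda2^{d/2}$. The last term of \eqref{eq:cap} removes this amplification, and the middle term offsets the one caused by the noise.

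\subsection{Going beyond the $L_1$ penalty - Restricted Secant Inequality}

The following assumptions are those of \cite[Theorem 1]{ARTR}, with the same numbering. We write $C$ for the constant denoted there by $C^*_{n,\delta}$, and we put $\Err(\theta)=\|f_\theta-f^*\|_n^2$. The constants $C,\mu,L$ are positive.

\begin{Arsi}
For all $\theta$, $\ip{\theta-\theta^*}{\nabla\Err(\theta)}\ge C\|\theta-\theta^*\|_2^2$.
\end{Arsi}
\begin{Ahess}
Each map $\theta\mapsto f_\theta(x)$ is twice differentiable, and $\|\nabla^2f_\theta(x)\|_{\mathrm{op}}\le\mu$.
\end{Ahess}
\begin{Agrad}
For all $h\in\R^m$, $\|(Df_{\theta^*})h\|_U\le L\|h\|_2$.
\end{Agrad}

Call a pilot $g$ \emph{admissible} if $\|g-f^*\|_{n,1}\le C/(12\mu)$. It may depend on the data in any way. Define
\begin{align}
n_1&=\Big(\frac{72\sigma\mu}{C}\Big)^2\Big(k\log\frac{9N}k+\log\frac1\delta\Big),\label{eq:n1}\\
r_*&=\frac{16\sigma L}{C}\sqrt{\frac{k\log(9N/k)}n}+6\sigma\sqrt{\frac{\log(1/\delta)}{Cn}}.\label{eq:rstar}
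\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions 1(a), 2 and 3 hold, let $\tau=C/(3\mu)$, and let $n\ge n_1$. With probability at least $1-\delta$, the following holds for every admissible pilot $g$. For all $\theta\in\R^m$, each subgradient $G$ of $\Ln(f_\theta)+R_{g,\tau}(f_\theta)$ satisfies
\begin{equation}\label{eq:secant}
\ip G{\theta-\theta^*}\ge\frac C4\big(\|\theta-\theta^*\|_2^2-r_*^2\big).
\end{equation}
In particular, every stationary point $\hat\theta$ satisfies $\|\hat\theta-\theta^*\|_2\le r_*$.
\end{theorem}

Admissibility places no further condition on the problem, by part (c) of the next result. For part (b), define the restricted eigenvalue
\[
\kappa=\min\big\{\|u\|_n:\ \|u\|_U=1,\ \|\alpha(u)\|_1\le4\sqrt k\big\}.
\]
It is allowed to be zero.

\begin{proposition}\label{prop:pilot}
Let $n\ge n_1$. Each of the following pilots is admissible with probability at least $1-\delta$.
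\begin{enumerate}
\item[(a)] The labels $g=y$, provided that $\sigma\le C/(16\mu)$.
\item[(b)] A minimizer of the LASSO objective $\Ln(f)+2\lambda_0\|\alpha(f)\|_1$ over $f\in\R^{\X}$, provided that, for a large enough absolute constant $c$,
\[
n\ge c\Big(\frac{\sigma\mu}C\Big)^2k\Big(d+\log\frac1\delta\Big)\min\Big\{\frac1{\kappa^2},\frac{\mu^2\|f^*\|_U^2}{C^2}\Big\}.
\]
\item[(c)] A minimizer of $\Ln$ over all $k$-sparse functions, with no further condition.
\end{enumerate}
\end{proposition}

Pilots (a) and (b) do not use $k$ and take time polynomial in $N$ and $n$. Evaluating the penalty of \cite{ARTR} exactly already takes time at least $N$. Pilot (c) uses $k$ and searches over $\binom Nk$ supports. For uniformly random inputs, order $kd\log^2(2k)$ samples give $\kappa\ge1/2$ with high probability \cite[Theorem 3.1]{HR}.

\begin{remark}[Comparison]\label{rem:compare}
The threshold and error stated in \cite[Theorem 1]{ARTR} are, up to constants,
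\[
n_0=\frac{\sigma^2(d^2\mu^2+L^2k)(d+\log(1/\delta))}{C^2}\qquad\text{and}\qquad\frac{\sigma L}C\sqrt{\frac{k(d+\log(1/\delta))}n}.
\]
In \eqref{eq:n1} and \eqref{eq:rstar}, the term $d^3$ is gone, $kd$ has become $k\log(9N/k)$, and $\log(1/\delta)$ is no longer multiplied by $k$. Sorted weights are needed only for the last two gains. With $\lambda\|\alpha(\cdot)\|_1$ in place of $\Omega$ in \eqref{eq:cap}, the same proof gives the radius $4\lambda L\sqrt k/C$ whenever $\lambda_0\le\lambda\le C/(12\mu\sqrt k)$.

The rate $\sigma\sqrt{k\log(eN/k)/n}$ is minimax already for the linear class of all polynomials, with the inputs spread evenly over $\X$; see \cite{RWY} and \cite[Section 7]{BLT}. Accordingly, the factor $d$ in the lower bound of \cite[Theorem 3]{ARTR} should be $\log(eN/k)$. The two have the same order unless $k=N^{1-o(1)}$.
\end{remark}

\begin{remark}[Role of the pilot]
One could instead fit the model to the pilot. If $4\mu\|g-f^*\|_n\le C$, then Lemma~\ref{lem:landscape} with $\Xi(f)=2\ip{f^*-g}f_n$ places all stationary points of $\|f_\theta-g\|_n^2$ within $4\|g-f^*\|_n/\sqrt C$ of $\theta^*$. This is good for the expensive pilot (c). However, it inherits the error of the pilot, which is of order $\sigma$ for (a), and for which our bound in (b) decays only as $n^{-1/4}$ when $\kappa=0$. Theorem~\ref{thm:main} gives the same radius for all three.
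\end{remark}

The authors of \cite{ARTR} ask which algorithms attain the statistical guarantee. Since \eqref{eq:secant} holds at every point, plain subgradient descent does so for the capped loss.

\begin{corollary}\label{cor:gd}
Suppose \eqref{eq:secant} holds. Let $\theta_0$ be arbitrary, and let $M$ bound the norms of the subgradients on the ball around $\theta^*$ of radius $\max\{\|\theta_0-\theta^*\|_2,\sqrt2r_*\}$. Subgradient descent with a constant step $0<\eta\le\min\{2/C,\ Cr_*^2/(2M^2)\}$ satisfies
\[
\|\theta_t-\theta^*\|_2^2\le(1-\eta C/2)^t\|\theta_0-\theta^*\|_2^2+2r_*^2\qquad\text{for all }t.
\]
\end{corollary}

\subsection{Going beyond the empirical RSI - Quadratic growth and large models}

The second theorem of \cite{ARTR} replaces the RSI by quadratic growth (QG) and considers stationary points with small training error. Its proof rests on the same lemma. For the capped loss we have the following counterpart.

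\begin{Aqg}
For all $\theta$, $\Err(\theta)\ge C\|\theta-\theta^*\|_2^2$.
\end{Aqg}

\begin{theorem}\label{thm:qg}
Let Assumptions 1(b), 2 and 3 hold, let $\tau=C/(3\mu)$, and let $n\ge n_1$. With probability at least $1-\delta$, for every admissible pilot $g$, every stationary point $\hat\theta$ of the capped loss with $\|f_{\hat\theta}-g\|_{n,1}\le C/(2\mu)$ satisfies $\|\hat\theta-\theta^*\|_2\le r_*$.
\end{theorem}

For $g=y$, the condition on $\hat\theta$ follows from $\Ln(f_{\hat\theta})\le(C/2\mu)^2$, an interpolation condition of the kind used in \cite{ARTR}. With a denoised pilot it is met near $\theta^*$ however large $\sigma$ is.

Both forms of Assumption 1 force $n\ge m$. Indeed, if $n<m$, some $h\ne0$ is orthogonal to all the vectors $\nabla f_{\theta^*}(x^i)$, and then $\Err(\theta^*+th)=O(t^4)$. This contradicts QG, and hence also the RSI, which implies QG with constant $C/2$ by integration along rays. When the input distribution is known, we can remove this restriction by using the form of the squared loss in \cite{KLT}.

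\begin{theorem}\label{thm:pop}
Let the inputs be i.i.d.\ from a known distribution $\mathcal D$, independent of the noise, and let $\|f^*\|_\infty\le B$. Let Assumptions 2 and 3 hold, and let Assumption 1(a) hold with $\|f_\theta-f^*\|_{\mathcal D}^2$ in place of $\Err(\theta)$. Put
\[
\widetilde{\mathcal L}(f)=\|f\|_{\mathcal D}^2-2\ip yf_n,\qquad\lambda=2\sqrt{2(\sigma^2+B^2)\log(2N/\delta)/n}.
\]
Let $g$ minimize $\widetilde{\mathcal L}(f)+\lambda\|\alpha(f)\|_1$ over $\R^{\X}$, and define
\[
\widetilde R(f)=\inf_v\Big\{\lambda\|\alpha(f-v)\|_1+2\ip yv_n-2\ip gv_{\mathcal D}+\frac C{3\mu}\|v\|_\infty\Big\}.
\]
Suppose that, for a large enough absolute constant $c$,
\[
n\ge c\,\frac{(\sigma^2+B^2)\mu^2}{C^2}\Big(1+\frac{B^2\mu^2}{C^2}\Big)k\Big(d+\log\frac1\delta\Big).
\]
Then, with probability at least $1-\delta$, every stationary point of $\widetilde{\mathcal L}(f_\theta)+\widetilde R(f_\theta)$ lies within $4\lambda L\sqrt k/C$ of $\theta^*$. There is no condition on $m$.
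\end{theorem}

\subsection{Lower bounds - The $L_1$ penalty and general regularizers}

We first determine the threshold of the uncapped penalty.

\begin{theorem}\label{thm:l1}
Consider \eqref{eq:obj} with $R(f)=\lambda\|\alpha(f)\|_1$ and $\lambda\ge\lambda_0$.
\begin{enumerate}
\item[(a)] Let Assumptions 1(a), 2 and 3 hold, and let $\lambda\mu2^{d/2}\le C/4$. With probability at least $1-\delta$, every stationary point lies within $4\lambda L\sqrt k/C$ of $\theta^*$.
\item[(b)] For every even $d\ge8$ and every $\mu>0$, there is a class with $m=k=1$ that satisfies Assumptions 1(a), 2 and 3 for all inputs, with $C=1/2$ and $L=1$, and has the following property. If $\lambda\mu2^{d/2}\ge56$, then with probability at least $1-\delta$ the loss has a local minimum at distance at least $\lambda2^{d/2}/72$ from $\theta^*$.
\end{enumerate}
\end{theorem}

With $\lambda$ as in \cite{ARTR}, the two parts locate the threshold at order $(\sigma\mu/C)^2\,2^d(d+\log(1/\delta))$. For a concrete counterexample, take $\sigma=\mu=1$, $\delta=1/10$ and $n=d^4$, which exceeds any fixed multiple of $n_0$ for large $d$. The error stated in \cite{ARTR} is then $O(d^{-3/2})$. Yet with probability at least $9/10$ there is a local minimum at distance $\gtrsim2^{d/2}d^{-3/2}$.

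We next ask how well any regularizer can do.

\begin{definition}[Functional regularizer]\label{def:functional}
A functional regularizer assigns to each dataset a continuous function $R:\R^{\X}\to\R$ that is bounded below by an affine function, with each value $R(f)$ measurable in the labels. It may use $\sigma,\mu,C,L$ and $k$, but not the class $\mathcal F$.

It \emph{fails} on given inputs if the following holds for every $T>0$. There is a class with $m=1$ and a $k$-sparse ground truth, satisfying Assumptions 1(a), 2 and 3 with $L^2=C/2$, such that with probability at least $1/3$ the loss \eqref{eq:obj} has a local minimum farther than $T$ from $\theta^*$.
\end{definition}

The definition covers every finite convex penalty on $f$, including $R_{g,\tau}$ with each pilot above. It also covers every continuous nonnegative penalty, convex or not.

\begin{theorem}\label{thm:lb}
There are absolute constants $c_1,c_2,c_3>0$ such that the following hold for all $\sigma,\mu,C>0$.
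\begin{enumerate}
\item[(a)] Let $d\ge64$ and $k\le2^{d/4}$, and let $n$ be even with $c_1kd\le n\le c_2(\sigma\mu/C)^2kd$. There are $n$ inputs on which every functional regularizer fails.
\item[(b)] Let $\sigma\ge c_3C/\mu$, and let $n\le2^d$ be a positive multiple of $4$. There are $n$ inputs on which every functional regularizer that ignores the labels fails, even for $k=1$.
\end{enumerate}
\end{theorem}

For $k\le2^{d/4}$ and constant $\delta$, part (a) matches $n_1$ up to an absolute constant once $\sigma\mu/C$ is large. Part (b) shows that the noise condition in Proposition~\ref{prop:pilot}(a) cannot be relaxed by more than a constant factor, whichever label-independent penalty is used. Both parts concern the loss landscape on worst-case inputs. They do not limit methods tailored to a particular class $\mathcal F$.

\section{Related Works}

The model, the assumptions and the idea of testing stationarity against $\theta-\theta^*$ in this problem are from \cite{ARTR}; our references are to its arXiv version. We know of no later work that corrects or sharpens its theorems. Scalable spectral penalties are developed in \cite{epistatic,gorji}. The sample complexity of estimating sparse polynomials uniformly from noisy queries is determined in \cite{DMVV}, where there is no nonlinear parameterization.

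Guarantees for all stationary points of penalized nonconvex losses are given by Loh and Wainwright \cite{LW}, Yang et al.\ \cite{yang}, and Elsener and van de Geer \cite{EvdG}. Their penalties act on the parameter, so the remainder described at the start of Section 3 never passes through the penalty. Wang, D\'iaz and Jiang \cite{WDJ} show that nonsmooth empirical losses can have spurious minima when the population landscape is benign. The minima they construct accumulate at population saddle points, which is a different mechanism from ours.

Several of our tools are borrowed. Infimal convolution with a norm is the Pasch--Hausdorff envelope \cite[Chapter 9]{RW}. It is a basic fact of composite optimization that a Lipschitz convex function of a smooth map is weakly convex \cite{DP}. The lava estimator \cite{lava} uses an infimal convolution of two penalties in linear regression, to model signals that are sparse plus dense. The sorted $L_1$ norm is from \cite{slope}, and Lemma~\ref{lem:noise} follows Bellec, Lecu\'e and Tsybakov \cite{BLT}. The estimates in Proposition~\ref{prop:pilot} are standard, and the packing in Theorem~\ref{thm:lb} uses a classical Sidon set \cite{lindstrom}. The new ingredients are the residual-centered cap, the proof that it preserves the sparsity inequality (Lemma~\ref{lem:cap}), and the reduction from benign landscapes to hypothesis testing (Appendix~\ref{app:lb}).

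\section{Conclusion and Future Vision}

Under the RSI, the $L_1$ spectral penalty can need exponentially many samples before all stationary points are accurate. Capping its slope lowers this number to order $k\log(e2^d/k)$ and gives the minimax rate. Two questions remain. We do not know whether a pilot computable in time polynomial in $2^d$ reaches the threshold $n_1$ when the noise is large, the inputs are arbitrary and $f^*$ is unbounded. We also have not tested the cap experimentally; at large $d$ this would require a scalable approximation of \eqref{eq:cap}.

\appendix

\section{Statistical performance under RSI - Proof of Theorem~\ref{thm:main}}

Define the noise functional $\nu^*(f)=2\ip Zf_n$. Then
\begin{equation}\label{eq:split}
\Ln(f)+R(f)=\|f-f^*\|_n^2+(R-\nu^*)(f)+\text{const}.
\end{equation}
The first lemma identifies the two properties of $R-\nu^*$ that we need, and the second shows that the cap supplies both. These lemmas are deterministic. We state them for a general probability measure $Q$ on $\X$ and numbers $a,b\ge0$.

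\begin{lemma}\label{lem:landscape}
Let Assumptions 2 and 3 hold. Let $\Xi:\R^{\X}\to\R$ be convex and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. Suppose that $(\Lambda+a+b)\mu\le C$ and
\begin{equation}\label{eq:basic}
\Xi(f^*)-\Xi(f^*+u)\le a\|u\|_U+b\|u\|_Q\qquad\text{for all }u.
\end{equation}
Fix $\theta$, and put $h=\theta-\theta^*$, $r=\|h\|_2$ and $P=\ip h{\nabla_\theta\|f_\theta-f^*\|_Q^2}$. If $P\ge Cr^2$, then every subgradient $G$ of $\|f_\theta-f^*\|_Q^2+\Xi(f_\theta)$ at $\theta$ satisfies
\[
\ip Gh\ge\frac C4(r^2-\rho^2),\qquad\text{where }\rho=\frac{2aL}C+\frac{2b}{\sqrt C}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=f_\theta-f^*$. Taylor expansion at $\theta$ gives $(Df_\theta)h=\Delta+A$ with $\|A\|_\infty\le\mu r^2/2$. Taylor expansion at $\theta^*$ and Assumption 3 give $\|\Delta\|_U\le Lr+\mu r^2/2$. Moreover,
\begin{equation}\label{eq:P}
P=2\|\Delta\|_Q^2+2\ip\Delta A_Q\ge2\|\Delta\|_Q^2-\mu r^2\|\Delta\|_Q.
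\end{equation}
Solving this quadratic inequality yields $\|\Delta\|_Q\le\sqrt P+\mu r^2/2$.

For some $\zeta\in\partial\Xi(f_\theta)$ we have $\ip Gh=P+\zeta(\Delta)+\zeta(A)$. By convexity and \eqref{eq:basic},
\[
\zeta(\Delta)\ge\Xi(f_\theta)-\Xi(f^*)\ge-a\|\Delta\|_U-b\|\Delta\|_Q.
\]
Since $\|\zeta\|_*\le\Lambda$, we also have $\zeta(A)\ge-\Lambda\mu r^2/2$. Combining these bounds and using $r^2\le P/C$,
\begin{align*}
\ip Gh&\ge P-aLr-b\sqrt P-(\Lambda+a+b)\frac{\mu r^2}2\\
&\ge\frac P2-\Big(\frac{aL}{\sqrt C}+b\Big)\sqrt P\ \ge\ \frac P4-\Big(\frac{aL}{\sqrt C}+b\Big)^2.
\end{align*}
The last expression is at least $C(r^2-\rho^2)/4$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\Omega$ be any norm on $\R^{\X}$, and let $\nu^*,\nu_0$ be linear functionals. Suppose that $\Omega-\nu^*$ satisfies \eqref{eq:basic} and that $\|\nu_0-\nu^*\|_*+a+b\le\tau$. Put
\[
R(f)=\inf_v\big\{\Omega(f-v)+\nu_0(v)+\tau\|v\|_\infty\big\}.
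\]
Then $\Xi=R-\nu^*$ is finite, convex and $2\tau$-Lipschitz for $\|\cdot\|_\infty$, and it satisfies \eqref{eq:basic} with the same $a$ and $b$.
\end{lemma}

\begin{proof}
Let $\Psi=\Omega-\nu^*$ and $p(v)=(\nu_0-\nu^*)(v)+\tau\|v\|_\infty$. By linearity of $\nu^*$ and the condition on $\tau$,
\[
\Xi(f)=\inf_v\{\Psi(f-v)+p(v)\},\qquad(a+b)\|v\|_\infty\le p(v)\le2\tau\|v\|_\infty.
\]
Both $\|v\|_U$ and $\|v\|_Q$ are at most $\|v\|_\infty$. Hence, for all $u$ and $v$,
\begin{align*}
\Psi(f^*+u-v)+p(v)&\ge\Psi(f^*)-a\|u-v\|_U-b\|u-v\|_Q+(a+b)\|v\|_\infty\\
&\ge\Psi(f^*)-a\|u\|_U-b\|u\|_Q.
\end{align*}
Taking the infimum over $v$ shows that $\Xi$ is finite. It also gives \eqref{eq:basic}, because $\Xi(f^*)\le\Psi(f^*)$. As an infimal convolution of convex functions, $\Xi$ is convex. Finally, $p$ is subadditive, so $\Xi(f+w)\le\Xi(f)+p(w)\le\Xi(f)+2\tau\|w\|_\infty$ for all $f$ and $w$.
\end{proof}

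The only probabilistic input is the following lemma, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:noise}
Let $\Omega$ be the sorted norm of Section 2, and let $\nu^*=2\ip Z\cdot_n$. With probability at least $1-\delta$, the function $\Omega-\nu^*$ satisfies \eqref{eq:basic} for the empirical measure $Q$, with
\[
a=8\sigma\sqrt{k\log(9N/k)/n},\qquad b=2\sigma\sqrt{2\log(1/\delta)/n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:noise}, and put $s=k\log(9N/k)+\log(1/\delta)$. The condition $n\ge n_1$ says that
\begin{equation}\label{eq:small}
\sigma\sqrt{s/n}\le C/(72\mu).
\end{equation}
By Cauchy--Schwarz, $a+b\le\sqrt{72}\,\sigma\sqrt{s/n}\le C/(6\mu)$.

Let $g$ be admissible and $\nu_0=2\ip{y-g}\cdot_n$. Then $\nu_0-\nu^*=2\ip{f^*-g}\cdot_n$, so $\|\nu_0-\nu^*\|_*\le C/(6\mu)$. Thus Lemma~\ref{lem:cap} applies with $\tau=C/(3\mu)$. It shows that $\Xi=R_{g,\tau}-\nu^*$ satisfies the hypotheses of Lemma~\ref{lem:landscape} with $\Lambda=2\tau$, since $(\Lambda+a+b)\mu\le3\tau\mu=C$.

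Assumption 1(a) gives $P\ge Cr^2$ at every $\theta$, and $\rho\le r_*$. By \eqref{eq:split}, this proves \eqref{eq:secant}. At a stationary point we may take $G=0$.
\end{proof}

For the $L_1$ norm, two elementary facts replace Lemma~\ref{lem:noise}. First, for all $u$,
\begin{equation}\label{eq:l1}
\|\alpha(u)\|_1+\|\alpha(f^*)\|_1-\|\alpha(f^*+u)\|_1\le2\sqrt k\min\{\|u\|_U,\|f^*\|_U\}.
\end{equation}
Indeed, the coordinate $S$ contributes at most $2\min\{|\alpha_S(u)|,|\alpha_S(f^*)|\}$, and we apply Cauchy--Schwarz on the support of $\alpha(f^*)$. Second, for each fixed function $v$ with values $\pm1$, the variable $\nu^*(v)$ is $\mathcal N(0,4\sigma^2/n)$. Therefore
\begin{equation}\label{eq:tail}
\Pr\big(|\nu^*(v)|>\lambda_0\big)\le\delta/N.
\end{equation}
By a union bound over the characters, with probability at least $1-\delta$,
\begin{equation}\label{eq:dual}
|\nu^*(u)|\le\lambda_0\|\alpha(u)\|_1\qquad\text{for all }u.
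\end{equation}
On this event, for $\lambda\ge\lambda_0$, the function $\lambda\|\alpha(\cdot)\|_1-\nu^*$ satisfies \eqref{eq:basic} with $a=2\lambda\sqrt k$ and $b=0$. This gives the variant in Remark~\ref{rem:compare}.

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Let $r_t=\|\theta_t-\theta^*\|_2$. If $\theta_t$ lies in the stated ball, then \eqref{eq:secant} gives
\[
r_{t+1}^2\le r_t^2-\frac{\eta C}2(r_t^2-r_*^2)+\eta^2M^2\le\Big(1-\frac{\eta C}2\Big)r_t^2+\frac{\eta C}2\cdot2r_*^2.
\]
The right side is a convex combination of $r_t^2$ and $2r_*^2$, so $\theta_{t+1}$ lies in the ball too. Iterating proves the bound.
\end{proof}

\section{Statistical performance beyond the empirical RSI - Proofs of Theorems~\ref{thm:qg} and~\ref{thm:pop}}

\begin{proof}[Proof of Theorem~\ref{thm:qg}]
The proof of Theorem~\ref{thm:main} used the RSI only to obtain $P\ge Cr^2$ at the point under consideration. At $\hat\theta$ we have $\|\Delta\|_{n,1}\le C/(2\mu)+C/(12\mu)\le C/\mu$. The identity in \eqref{eq:P} and Assumption 1(b) then give
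\[
P\ge2\|\Delta\|_n^2-\mu r^2\|\Delta\|_{n,1}\ge2Cr^2-Cr^2=Cr^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
In this proof let $\nu^*(f)=2\ip yf_n-2\ip{f^*}f_{\mathcal D}$, so that
\[
\widetilde{\mathcal L}(f)=\|f-f^*\|_{\mathcal D}^2-\nu^*(f)+\text{const}.
\]
The variables $y^i\chi_S(x^i)$, $1\le i\le n$, are independent with mean $\ip{f^*}{\chi_S}_{\mathcal D}$. Conditioning on $x^i$ and then applying Hoeffding's lemma shows that they are subgaussian with variance parameter $\sigma^2+B^2$. Hence $\max_S|\nu^*(\chi_S)|\le\lambda$ with probability at least $1-\delta$. We work on this event.

By \eqref{eq:l1}, the function $\lambda\|\alpha(\cdot)\|_1-\nu^*$ satisfies \eqref{eq:basic} with $a=2\lambda\sqrt k$ and $b=0$. Comparing the objective that defines $g$ with its value at $f^*$, and using \eqref{eq:l1} again,
\[
\|g-f^*\|_{\mathcal D}^2\le\nu^*(g-f^*)+\lambda\|\alpha(f^*)\|_1-\lambda\|\alpha(g)\|_1\le aB.
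\]
Thus $\nu_0=2\ip y\cdot_n-2\ip g\cdot_{\mathcal D}$ satisfies $\|\nu_0-\nu^*\|_*\le2\sqrt{aB}$. The condition on $n$ makes both $a$ and $2\sqrt{aB}$ at most $C/(6\mu)$. Lemmas~\ref{lem:cap} and~\ref{lem:landscape} now apply with $Q=\mathcal D$ and $\tau=C/(3\mu)$, and they give the radius $2aL/C$.
\end{proof}

\section{The threshold of the $L_1$ penalty - Proof of Theorem~\ref{thm:l1}}

{\bf Part (a)}. We have $\|\alpha(u)\|_1\le\sqrt N\|u\|_U\le\sqrt N\|u\|_\infty$. On the event \eqref{eq:dual}, the function $\Xi=\lambda\|\alpha(\cdot)\|_1-\nu^*$ is therefore Lipschitz with $\Lambda=2\lambda\sqrt N$. It satisfies \eqref{eq:basic} with $a=2\lambda\sqrt k$ and $b=0$. Since $(\Lambda+a)\mu\le4\lambda\mu\sqrt N\le C$, Lemma~\ref{lem:landscape} proves the claim.

{\bf Part (b)}. Consider the bent function
\[
\beta(x)=\prod_{i=1}^{d/2}\frac{1+x_{2i-1}+x_{2i}-x_{2i-1}x_{2i}}2.
\]
It takes the values $\pm1$. Each of its $N$ coefficients has absolute value $N^{-1/2}$, and the constant coefficient is positive. Let $\theta^*=0$ and
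\[
f_\theta(x)=\theta+\frac{\sin^2(\mu\theta)}{2\mu}\beta(x),\qquad\theta\in\R.
\]
Then $f^*=0$, and
\[
\partial_\theta f_\theta(x)=1+\tfrac12\sin(2\mu\theta)\beta(x)\in[\tfrac12,\tfrac32],\qquad|\partial_\theta^2f_\theta(x)|\le\mu.
\]
The first derivative equals $1$ at $\theta=0$, so Assumptions 2 and 3 hold with $L=1$. Also $2\theta f_\theta(x)\,\partial_\theta f_\theta(x)\ge\theta^2/2$ for each $x$. Hence Assumption 1(a) holds with $C=1/2$ for all inputs.

By \eqref{eq:tail}, with probability at least $1-\delta$ we have $|\nu^*(1)|\le\lambda$ and $|\nu^*(\beta)|\le\lambda$. Let $j=\lfloor\lambda\mu\sqrt N/56\rfloor\ge1$ and $\theta_j=j\pi/\mu$. Let $\theta'$ be either of $\theta_j\pm\pi/(2\mu)$. Then $f_{\theta_j}=\theta_j$ and $f_{\theta'}=\theta'+\beta/(2\mu)$, with $\theta'>0$. We compare the three terms of \eqref{eq:split} at these two points:
\begin{align*}
R(f_{\theta'})-R(f_{\theta_j})&=\lambda\Big(\theta'-\theta_j+\frac{\sqrt N}{2\mu}\Big)\ge\frac{\lambda(\sqrt N-\pi)}{2\mu},\\
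|\nu^*(f_{\theta'}-f_{\theta_j})|&\le\frac{\lambda(\pi+1)}{2\mu},\\
\Err(\theta')-\Err(\theta_j)&\ge-2\theta_j\|f_{\theta'}-f_{\theta_j}\|_\infty\ge-\frac{j\pi(\pi+1)}{\mu^2}\ge-\frac{14j}{\mu^2}.
\end{align*}
Since $\sqrt N\ge16$, we have $\sqrt N-2\pi-1>\sqrt N/2$. Consequently
\[
J(\theta')-J(\theta_j)>\frac{\lambda\sqrt N}{4\mu}-\frac{14j}{\mu^2}\ge0.
\]
So the minimum of $J$ over $[\theta_j-\pi/(2\mu),\theta_j+\pi/(2\mu)]$ is attained in the interior, at a local minimum of $J$. As $j\ge\lambda\mu\sqrt N/112$, its distance from $0$ is at least $j\pi/(2\mu)\ge\lambda\sqrt N/72$.\qed

\section{Lower bounds for all regularizers - Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Write $\Phi(f)=\Ln(f)+R(f)$. If a one-parameter class has no distant local minimum, then $\Phi$ must eventually increase along it. We build classes with different ground truths that visit the same two functions in opposite orders. Comparing the two values of $\Phi$ then tests between the ground truths.

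\begin{lemma}\label{lem:curve}
There is an absolute constant $K$ with the following property. Suppose the inputs split into pairs that differ exactly in the last coordinate. Let $(u_j,w_j)$, $j=1,2,\dots$, be finitely many pairs of functions that do not depend on $x_d$ and satisfy
\[
\|w_j\|_\infty\le2,\qquad\|w_j\|_n\ge1,\qquad\ip{u_j}{w_j}_n\ge\varepsilon:=KC/\mu.
\]
Let $T>0$. Whenever $t_1$ and all ratios $t_{j+1}/t_j$ are large enough, there is a smooth curve $\gamma:\R\to\R^{\X}$ with $\gamma(0)=0$ such that the following hold for every $f^*$.
\begin{enumerate}
\item[(i)] The class $f_\theta=f^*+\gamma(\theta)$ satisfies Assumptions 1(a), 2 and 3, with $\theta^*=0$ and $L^2=C/2$.
\item[(ii)] Let $R$ be as in Definition~\ref{def:functional}. If $\Phi(f^*+u_j-t_jw_j)\ge\Phi(f^*+u_j+t_jw_j)$ for some $j$, then $\Phi(f_\theta)$ has a local minimum at some $\theta>T$.
\end{enumerate}
\end{lemma}

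\begin{proof}
{\it Scales}. Let $p_j^\pm=u_j\pm t_jw_j$. For large $t_j$, define positive numbers $T_j$ and $V_j$ by
\[
T_j^2=\frac{t_j\ip{u_j}{w_j}_n}{2C},\qquad V_j^2=\|p_j^-\|_n^2-\frac92CT_j^2,
\]
and put $V_0=0$. Since $\|p_j^+\|_n^2-\|p_j^-\|_n^2=8CT_j^2$, we have
\begin{equation}\label{eq:radii}
\|p_j^-\|_n^2=V_j^2+\frac C2(3T_j)^2,\qquad\|p_j^+\|_n^2=V_j^2+\frac C2(5T_j)^2.
\end{equation}
As $t_j\to\infty$, the ratio $V_j/t_j$ tends to $\|w_j\|_n\in[1,2]$. So, if $t_1$ and the ratios $t_{j+1}/t_j$ are large,
\[
T_1>T,\qquad T_{j+1}\ge6T_j,\qquad V_{j-1}\le V_j\le3t_j,\qquad\|p_j^\pm\|_\infty\le3\|p_j^\pm\|_n.
\]

{\it The curve}. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Define a radius $\varrho$ by
\[
V(\theta)=\sum_j(V_j-V_{j-1})\,\psi(\theta/T_j-1)^2,\qquad\varrho(\theta)=\operatorname{sign}(\theta)\sqrt{C\theta^2/2+V(\theta)^2}.
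\]
The function $V$ is nondecreasing, vanishes for $\theta\le T_1$, and equals $V_j$ on $[2T_j,6T_j]$.

Next define a direction $e(\theta)\in\R^{\X}$. Outside the intervals $[2T_j,6T_j]$, let $e(\theta)$ be the function $x_d$. On $[2T_j,4T_j]$, let
\[
e(\theta)=x_d\cos\omega+\frac{p_j^-}{\|p_j^-\|_n}\sin\omega,\qquad\omega=\frac\pi2\,\psi\big(1-|\theta/T_j-3|\big).
\]
On $[4T_j,6T_j]$, use the same formula with $p_j^+$ in place of $p_j^-$ and $5$ in place of $3$. Then $e$ is smooth. The pairing of the inputs gives $\ip{x_d}{p_j^\pm}_n=0$, so $\|e(\theta)\|_n=1$. Also $\|e(\theta)\|_\infty\le4$.

Set $\gamma=\varrho e$. By \eqref{eq:radii}, $\gamma(3T_j)=p_j^-$ and $\gamma(5T_j)=p_j^+$.

{\it Proof of (i)}. We have $\Err(\theta)=C\theta^2/2+V(\theta)^2$, and hence $\theta\,\Err'(\theta)\ge C\theta^2$. For $\theta\le T_1$ we have $\gamma(\theta)=\sqrt{C/2}\,\theta x_d$. This gives Assumption 3, and $\gamma''=0$ on that range.

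It remains to bound $\gamma''$ on $[T_j,T_{j+1}]$, where the last such interval extends to infinity. On this interval, $|V''|\lesssim t_j/T_j^2$. Because $\psi$ is squared in the definition of $V$, also $(V')^2\lesssim Vt_j/T_j^2$. Differentiating $\varrho^2$ gives
\[
(\varrho')^2\le C/2+(V')^2,\qquad\varrho\varrho''=VV''+C/2+(V')^2-(\varrho')^2.
\]
Since $\varrho\ge V$ and $\varrho\ge\sqrt{C/2}\,T_j$, it follows that
\[
|\varrho''|\le|V''|+\frac{C/2+(V')^2}\varrho\lesssim\frac{t_j}{T_j^2}+\frac{\sqrt C}{T_j}.
\]
The direction changes only on $[2T_j,6T_j]$, where $V$ is constant. There we have
\[
|\varrho'|\le\sqrt C,\qquad\varrho\lesssim t_j+\sqrt C\,T_j,\qquad\|e'\|_\infty\lesssim T_j^{-1},\qquad\|e''\|_\infty\lesssim T_j^{-2}.
\]
Therefore, on the whole interval,
\[
\|\gamma''\|_\infty=\|\varrho''e+2\varrho'e'+\varrho e''\|_\infty\lesssim\frac{t_j}{T_j^2}+\frac{\sqrt C}{T_j}\le\frac{2\mu}K+\frac{\sqrt C}{T_1}.
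\]
The implied constant depends only on $\psi$. Taking $K$ to be a large absolute constant, and then $t_1$ large, gives $\|\gamma''\|_\infty\le\mu$.

{\it Proof of (ii)}. The loss $\Ln(f_\theta)$ is at least $(|\varrho|-\|Z\|_n)^2$, and $\|\gamma\|_\infty\le4|\varrho|$. Since $R$ is bounded below by an affine function, $\Phi(f_\theta)\to\infty$ as $\theta\to\infty$. So $\Phi(f_\theta)$ attains its minimum over $[3T_j,\infty)$. By hypothesis, its value at $5T_j$ is at most its value at $3T_j$. The minimum is therefore attained at some interior point.
\end{proof}

\subsection{Proof of part (a)}

{\it A packing}. Let $q=\lfloor(d-1)/2\rfloor$. Identify the characters of the first $2q$ coordinates with the additive group of $\mathbb F_{2^q}^2$, and let $\mathcal S=\{(z,z^3):z\in\mathbb F_{2^q}\}$.

No four distinct elements of $\mathcal S$ sum to zero. Indeed,
\[
z_1^3+z_2^3=(z_1+z_2)^3+z_1z_2(z_1+z_2),
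\]
so the sum of two distinct elements determines $z_1+z_2$ and $z_1z_2$, and hence the pair. Four elements of $\mathcal S$ that sum to zero must thus coincide in pairs. Expanding the fourth power, every $u$ with spectrum in $\mathcal S$ satisfies $\mathbb E_Uu^4\le3\|u\|_U^4$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\Pr_{x\sim U}\big(|u(x)|\ge\|u\|_U/2\big)\ge3/16.
\end{equation}

Take $k$ disjoint blocks in $\mathcal S$, each of size $\ell=\lfloor2^q/k\rfloor\ge2^{d/4-2}$. A word in $[\ell]^k$ selects one character from each block. A Hamming ball of radius $k/2$ contains at most $2^k\ell^{k/2}$ words. A greedy choice therefore yields $M$ words at mutual distance at least $k/2$, where
\[
2^{kd}\ge M\ge(\ell/4)^{k/2}\ge2^{kd/16}\ge16.
\]
Let $f_i$ be $32\varepsilon/\sqrt k$ times the sum of the characters selected by word $i$. Each $f_i$ is $k$-sparse and does not depend on $x_d$. Moreover, $\|f_i\|_U=32\varepsilon$, and $\|f_i-f_j\|_U\ge32\varepsilon$ for $i\ne j$.

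{\it The inputs}. Draw $n/2$ independent uniform points of $\{\pm1\}^{d-1}$, and extend each with both values of $x_d$. Fix $i\ne j$. By \eqref{eq:PZ} and Hoeffding's inequality, $|f_i-f_j|\ge16\varepsilon$ on at least one eighth of the inputs, except with probability $e^{-n/256}$. If $c_1$ is large, then $M^2e^{-n/256}<1/2$. By Markov's inequality, $M^{-1}\sum_i\|f_i\|_n^2\le2(32\varepsilon)^2$ with probability at least $1/2$. We may therefore fix inputs for which
\begin{equation}\label{eq:design}
\|f_i-f_j\|_{n,1}\ge2\varepsilon\quad(i\ne j),\qquad\frac1M\sum_i\|f_i\|_n^2\le2(32\varepsilon)^2.
\end{equation}

{\it The classes}. For $i\ne j$, let $u_{ij}=(f_j-f_i)/2$ and let $w_{ij}$ be its sign. At zeros of $u_{ij}$, choose values $\pm1$ that do not depend on $x_d$ and satisfy $w_{ji}=-w_{ij}$. By \eqref{eq:design}, $\ip{u_{ij}}{w_{ij}}_n\ge\varepsilon$.

Fix $T>0$. List the unordered pairs $\{i,j\}$, and assign scales $t_{ij}=t_{ji}$ that start large and grow rapidly along the list. For each $i$, Lemma~\ref{lem:curve} applied to $(u_{ij},w_{ij})_{j\ne i}$ gives a class $\mathcal F_i$ with ground truth $f_i$. Its loss has a local minimum beyond $T$ unless the label vector lies in
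\[
E_i=\Big\{y:\ \Phi\Big(\frac{f_i+f_j}2-t_{ij}w_{ij}\Big)<\Phi\Big(\frac{f_i+f_j}2+t_{ij}w_{ij}\Big)\text{ for all }j\ne i\Big\}.
\]
The function $\Phi$ is determined by the dataset and does not depend on the class. The inequalities that the pair $\{i,j\}$ imposes in $E_i$ and in $E_j$ are opposite. Hence the sets $E_i$ are disjoint.

{\it Testing}. Let $\mathbb P_i$ be the law of $y$ when $f^*=f_i$, and let $\mathbb P_0$ be its law when $f^*=0$. Then $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=n\|f_i\|_n^2/(2\sigma^2)$. Fano's inequality and \eqref{eq:design} give
\[
\frac1M\sum_{i=1}^M\mathbb P_i(E_i)\le\frac{n(32\varepsilon)^2/\sigma^2+\log2}{\log M}.
\]
Recall that $\varepsilon=KC/\mu$ and $M\ge\max\{16,2^{kd/16}\}$. The right side is thus at most $1/2$ when $n\le c_2(\sigma\mu/C)^2kd$ and $c_2$ is small. For some $i$, the class $\mathcal F_i$ then has a local minimum beyond $T$ with probability at least $1/2$.\qed

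\subsection{Proof of part (b)}

Choose $n/4$ distinct points $x'\in\{\pm1\}^{d-2}$, and extend each in all four ways. For every function $\varsigma:\{\pm1\}^{d-2}\to\{\pm1\}$, put
\[
w_\varsigma(x)=1+x_{d-1}\varsigma(x_1,\dots,x_{d-2}).
\]
Then $\|w_\varsigma\|_\infty=2$, $\|w_\varsigma\|_n=\sqrt2$ and $\ip1{w_\varsigma}_n=1$.

Fix $T>0$, and apply Lemma~\ref{lem:curve} twice with common scales $t_\varsigma$. The first class has ground truth $-\varepsilon$ and uses the pairs $(\varepsilon,w_\varsigma)$. The second has ground truth $\varepsilon$ and uses the pairs $(-\varepsilon,-w_\varsigma)$. Both ground truths are constant, hence $1$-sparse. We have
\[
\Phi(t_\varsigma w_\varsigma)-\Phi(-t_\varsigma w_\varsigma)=4t_\varsigma\big(\Gamma_\varsigma-\ip y{w_\varsigma}_n\big),\qquad\Gamma_\varsigma=\frac{R(t_\varsigma w_\varsigma)-R(-t_\varsigma w_\varsigma)}{4t_\varsigma},
\]
and $\Gamma_\varsigma$ does not depend on the labels.

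The first class has a local minimum beyond $T$ unless this difference is positive for all $\varsigma$ when $y=Z-\varepsilon$. The second has one unless it is negative for all $\varsigma$ when $y=Z+\varepsilon$. So at least one of the classes has such a minimum whenever $Z$ lies outside
\[
E=\big\{Z:\ |\ip Z{w_\varsigma}_n-\Gamma_\varsigma|<\varepsilon\text{ for all }\varsigma\big\}.
\]
It suffices to show that $\Pr(Z\in E)\le1/3$.

Let $Z'$ be an independent copy of $Z$. Let $W(x')$ be the average of $x_{d-1}(Z-Z')$ over the four inputs that extend $x'$, so that $W(x')\sim\mathcal N(0,\sigma^2/2)$. Suppose $Z,Z'\in E$. Then $|\ip{Z-Z'}{w_\varsigma}_n|<2\varepsilon$ for all $\varsigma$. Since $x_{d-1}\varsigma=(w_\varsigma-w_{-\varsigma})/2$, choosing $\varsigma$ to be the sign of $W$ gives
\[
\frac4n\sum_{x'}|W(x')|<2\varepsilon.
\]
At least half of the points $x'$ then satisfy $|W(x')|<4\varepsilon$. The density of $W(x')$ is at most $1/(\sigma\sqrt\pi)$, so Markov's inequality yields
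\[
\Pr(Z\in E)^2\le2\cdot\frac{8\varepsilon}{\sigma\sqrt\pi}\le\frac{10\varepsilon}\sigma.
\]
With $c_3=90K$, this is at most $1/9$.\qed

\section{Proof of auxiliary results}\label{app:aux}

We use Gaussian concentration in the following form. If $F:\R^n\to\R$ is $\ell$-Lipschitz for the Euclidean norm, then $F(Z)$ exceeds its mean by more than $\sigma\ell t$ with probability at most $e^{-t^2/2}$. The same holds with a median in place of the mean.

\subsection{Proof of Lemma~\ref{lem:noise}}

The argument follows \cite{BLT}; we include it to fix the constants. Each $\xi_S=\sqrt n\ip Z{\chi_S}_n/\sigma$ is standard normal, so $\mathbb Ee^{\xi_S^2/4}=\sqrt2$. By Markov's inequality, $\sum_Se^{\xi_S^2/4}\le3N$ with probability at least $1/2$. On this event $|\xi|_{(j)}\le2\sqrt{\log(3N/j)}$ for all $j$. The rearrangement inequality then gives $\nu^*(u)\le\Omega(u)$ for all $u$.

It follows that the nonnegative function
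\[
F(Z)=\sup\{\nu^*(u)-\Omega(u):\|u\|_n\le1\}
\]
has $0$ as a median. It is $2/\sqrt n$-Lipschitz, so $F(Z)\le b$ with probability at least $1-\delta$. By homogeneity, on that event,
\begin{equation}\label{eq:noise}
\nu^*(u)\le\Omega(u)+b\|u\|_n\qquad\text{for all }u.
\end{equation}

Now fix $u$, and order the subsets of $[d]$ as $S_1,\dots,S_N$ in the following way. The first $k$ contain the support of $\alpha(f^*)$, in decreasing order of $|\alpha_S(f^*)|$. The rest are in decreasing order of $|\alpha_S(u)|$. Then $|\alpha_{S_j}(u)|\ge|\alpha(u)|_{(j)}$ for $j>k$. By the rearrangement inequality and Cauchy--Schwarz,
\begin{align*}
\Omega(f^*+u)&\ge\Omega(f^*)-\sum_{j\le k}\lambda_j|\alpha_{S_j}(u)|+\sum_{j>k}\lambda_j|\alpha(u)|_{(j)}\\
&\ge\Omega(f^*)+\Omega(u)-2\Big(\sum_{j=1}^k\lambda_j^2\Big)^{1/2}\|u\|_U.
\end{align*}
Since $k!\ge(k/e)^k$, we have $\sum_{j=1}^k\lambda_j^2\le16\sigma^2k\log(3eN/k)/n\le a^2/4$. Together with \eqref{eq:noise}, this gives
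\[
\nu^*(u)+\Omega(f^*)-\Omega(f^*+u)\le a\|u\|_U+b\|u\|_n,
\]
which is \eqref{eq:basic} for $\Omega-\nu^*$.\qed

\subsection{Proof of Proposition~\ref{prop:pilot}}

Let $u=g-f^*$, and recall that $\|u\|_{n,1}\le\|u\|_n$. Let $s$ be as in \eqref{eq:small}.

(a) The function $\|Z\|_{n,1}$ is $1/\sqrt n$-Lipschitz and has mean at most $\sigma$. By \eqref{eq:small}, with probability at least $1-\delta$,
\[
\|u\|_{n,1}\le\sigma+\sigma\sqrt{2s/n}\le\Big(\frac1{16}+\frac{\sqrt2}{72}\Big)\frac C\mu\le\frac C{12\mu}.
\]

(b) Work on the event \eqref{eq:dual}. Comparing the LASSO objective at $g$ and at $f^*$, and using \eqref{eq:l1}, gives
\[
\|u\|_n^2+\lambda_0\|\alpha(u)\|_1\le4\lambda_0\sqrt k\min\{\|u\|_U,\|f^*\|_U\}.
\]
In particular $\|\alpha(u)\|_1\le4\sqrt k\|u\|_U$, so $\kappa\|u\|_U\le\|u\|_n$. Therefore
\[
\|u\|_n\le\min\Big\{\frac{4\lambda_0\sqrt k}\kappa,\ \big(4\lambda_0\sqrt k\,\|f^*\|_U\big)^{1/2}\Big\}.
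\]
The stated condition on $n$ makes this at most $C/(12\mu)$.

(c) Comparison with $f^*$ gives $\|u\|_n^2\le2\ip Zu_n$. The vector $(u(x^i))_{i\le n}$ lies in one of $\binom Nk$ fixed subspaces of $\R^n$, each of dimension at most $2k$. By concentration and a union bound, with probability at least $1-\delta$ the projection of $Z$ on each of these subspaces has Euclidean norm at most
\[
\sigma\sqrt{2k}+\sigma\sqrt{2\log\tbinom Nk+2\log(1/\delta)}\le2\sigma\sqrt{2s}.
\]
Hence $\|u\|_n\le4\sqrt2\,\sigma\sqrt{s/n}\le C/(12\mu)$, by \eqref{eq:small}.\qed

\end{document}
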